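# Backfitting as Boosting with a Complex Learning Rate: Exact Worst-Case Rates for Crossed Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papaspiliopoulos, Roberts and Zanella computed the relaxation time of the Gibbs sampler for a crossed random effects model with two factors and balanced levels. They conjectured that their formula holds for any number $K$ of factors. We prove the conjecture for $K\le4$ and disprove it for every $K\ge5$, where the formula can be too small by a factor whose supremum is exactly $1/(1-\cos(2\pi/K))$. Both results follow from an extremal theorem for the block Gauss–Seidel method. Among positive definite matrices with $K$ identity diagonal blocks and a given smallest eigenvalue, the equicorrelation matrix has the slowest asymptotic convergence. This was previously known up to a constant factor. The proof uses the fixed-structure residual recursion behind the AXIL attribution method. An eigenvector of the sampler's mean dynamics is a boosting pass with a complex learning rate, and a telescoping argument determines all possible eigenvalues of such a pass. We also find the sharp connectivity threshold that guarantees a bounded relaxation time for the collapsed sampler.

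## 1 Introduction

How many sweeps does a Gibbs sampler need to fit an additive model with categorical predictors? The standard test case is the crossed random effects model

$$y_n=a^{(0)}+a^{(1)}_{i_1(n)}+\dots+a^{(K)}_{i_K(n)}+e_n,\qquad n=1,\dots,N. \tag{1}$$

There are $K\ge2$ factors. Factor $k$ has $I_k\ge2$ levels, and observation $n$ lies in level $i_k(n)$. The variables $a^{(k)}_i\sim N(0,1/\tau_k)$ and $e_n\sim N(0,1/\tau_0)$ are independent, the precisions are known, and $a^{(0)}$ has a flat prior. A design has *balanced levels* if each level of factor $k$ contains $N/I_k$ observations.

The *plain* sampler updates $a^{(0)},a^{(1)},\dots,a^{(K)}$ in a fixed order. The *collapsed* sampler integrates out $a^{(0)}$ and updates the other blocks. A sampler's *relaxation time* is $1/(1-\text{rate})$, where the rate is its asymptotic $L^2$ convergence factor per sweep. Put

$$\rho_k=\frac{N\tau_0}{N\tau_0+I_k\tau_k},\qquad \rho=\max_k\rho_k,\qquad T_0=\frac1{1-\rho}=1+\max_k\frac{N\tau_0}{I_k\tau_k}. \tag{2}$$

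Papaspiliopoulos, Roberts and Zanella (2020), hereafter PRZ, proved that the relaxation time $T$ of the plain sampler satisfies $T\ge T_0$ for balanced levels. They proved equality when $K=2$, and when all cells of the design are equally replicated. They conjectured that $T=T_0$ for every design with balanced levels, and they left open the rate of the collapsed sampler for $K>2$.

For two factors, the nonzero eigenvalues of a sweep are squared canonical correlations. For three or more they can be complex, and the two-factor argument no longer applies.

Our starting point comes from instance attribution. Geertsema and Lu (2023) hold the trees of a squared-error boosting model fixed, so that tree $k$ acts on the residuals as $I-\lambda W_k$, with $W_k$ averaging within leaves. They then pair this recursion with a second sequence and let the sum telescope. A factor also partitions the observations. A Gibbs sweep differs from boosting because it replaces each factor's old fit, whereas boosting adds to it. On an eigenvector, however, the old and new fits are proportional. The sweep is then exactly a boosting pass, provided that $\lambda$ may be complex.

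The answer involves a single function:

$$R_K(\rho)=\max\{|\mu|^K:\ q(\mu)=0\},\qquad q(\mu)=\mu^{K-1}+\rho(\mu^{K-2}+\dots+\mu+1). \tag{3}$$

For example, $R_2(\rho)=\rho^2$ and $R_3(\rho)=\rho^{3/2}$.

The paper makes four contributions.

1. We determine all possible eigenvalues of a pass of $K$ projections with a complex learning rate (Theorem 3).
2. We prove that $R_K(\rho)$ is the exact worst-case rate of $K$-block Gauss–Seidel when the smallest normalised eigenvalue is $1-\rho$ (Theorem 6).
3. We settle the PRZ conjecture for every $K$, and give the best possible correction where it fails (Theorem 8).
4. For equal $\rho_k$, we find the exact worst-case rate of the collapsed sampler given the connectivity of the design. This yields a sharp threshold for bounded relaxation time (Theorem 10).

## 2 Related work

Two lines of research bear on these results. One concerns computation in crossed models, and the other concerns cyclic iterations in general.

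### 2.1 Computation for crossed random effects

Gao and Owen (2017) observed that Gibbs sampling has superlinear cost on complete two-factor designs. PRZ introduced the collapsed sampler. For $K=2$ and balanced levels they showed that its rate is $\rho_1\rho_2\rho_{\rm aux}$, where $\rho_{\rm aux}$ is the rate of a random walk on the design.

Ghosh, Hastie and Owen (2022) and Papaspiliopoulos, Stumpf-Fétizon and Zanella (2023) proved scalability results for random two-factor designs. Ceriani, Pandolfi and Zanella (2024) bound coupling times through relaxation times. In work on conjugate gradients, Pandolfi, Papaspiliopoulos and Zanella (2024) study the posterior precision for more factors and show that pairwise connectivity need not give good conditioning. We know of no earlier resolution of the PRZ conjecture for any $K\ge3$.

### 2.2 Cyclic sweeps and products of projections

Backfitting is block Gauss–Seidel (Buja, Hastie and Tibshirani, 1989), and so is the mean recursion of a Gaussian Gibbs sampler (Roberts and Sahu, 1997). Young (1971) gives its eigenvalues for consistently ordered matrices. Without that structure, Oswald (1994) gives worst-case estimates up to constants, and Xu and Zikatanov (2002) give an identity for the energy norm of one sweep.

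Sun and Ye (2021) introduced the equicorrelation matrix as a hard example and derived its characteristic equation and its limit as $\rho\to1$; see also Lee and Wright (2019). Their upper and lower bounds differ by a factor of about $4\pi^2$.

The product form of the boosting residual operator goes back to Bühlmann and Yu (2003). Swartworth et al. (2023) determined the union of the numerical ranges of products of $K$ orthogonal projections, which corresponds to $\lambda=1$ below. Circulant Gram matrices are known to be extremal for the closely related Bargmann invariants (see Xu, 2025).

The closest earlier results are thus those of PRZ and of Sun and Ye. We show that the Sun–Ye example is exactly extremal for every $K$ and $\rho$. This precision matters, since at $K=4$ the conjecture has no slack to first order in $1-\rho$.

## 3 The Boosting Representation

Let $Q=I+L+L^*$ be Hermitian positive definite with $K$ identity diagonal blocks of arbitrary sizes, where $L$ is strictly block lower triangular. Its Gauss–Seidel matrix is

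$$B(Q)=-(I+L)^{-1}L^*.$$

Write $\operatorname{rate}(Q)$ for the spectral radius of $B(Q)$. A general positive definite $P$ with block diagonal $D$ reduces to this case through $Q=D^{-1/2}PD^{-1/2}$, which changes the iteration matrix by a similarity.

We use two classical facts. First, $\operatorname{rate}(Q)<1$ (the Ostrowski–Reich theorem; see Young, 1971). Second, the fixed-order Gibbs sampler for a Gaussian with precision $Q$ has rate $\operatorname{rate}(Q)$ (Roberts and Sahu, 1997, Theorem 1). Throughout, $\omega=e^{2\pi i/K}$.

### 3.1 The level-averaging operator

For a design with balanced levels, let $W_k$ replace each entry of an $N$-vector by the mean of its level in factor $k$, minus the grand mean. This is a centred leaf-averaging operator. It is an orthogonal projection, so $W_k=U_kU_k^*$ with $U_k^*U_k=I$. Define $Q_{\rm des}$ by

$$x^*Q_{\rm des}\,x=\sum_k(1-\rho_k)\|x_k\|^2+\Big\|\sum_k\sqrt{\rho_k}\,U_kx_k\Big\|^2. \tag{4}$$

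Its diagonal blocks are identities, and $Q_{\rm des}\succeq(1-\rho)I$.

**Lemma 1 (Reduction to contrasts; PRZ).** *For balanced levels, the collapsed sampler has rate $\operatorname{rate}(Q_{\rm des})$ and the plain sampler has rate $\max\{\rho,\operatorname{rate}(Q_{\rm des})\}$.*

*Proof.* Split each $a^{(k)}$ into its mean and its contrasts. PRZ (Proposition 1, Theorem 1, Lemma 2 and Proposition 3) prove the following. The means, including $a^{(0)}$, are independent of the contrasts under the posterior. Under either sampler the two parts evolve as independent chains, and the overall rate is the larger of their rates. The chain of means has rate $\rho$ for the plain sampler and $0$ for the collapsed sampler, in any update order.

In both cases the contrasts follow the $K$-block Gibbs sampler for their own posterior. In orthonormal coordinates $c_k$, its precision has quadratic form

$$\sum_k\tau_k\|c_k\|^2+\tau_0\Big\|\sum_k\sqrt{N/I_k}\,U_kc_k\Big\|^2.$$

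Setting $x_k=(\tau_k+N\tau_0/I_k)^{1/2}c_k$ gives (4). ∎

### 3.2 The sweep recursion

Now take any $Q\succeq(1-\rho)I$ with identity diagonal blocks, where $0<\rho<1$. The matrix $(Q-(1-\rho)I)/\rho$ is positive semidefinite with identity diagonal blocks. We can therefore write

$$Q=(1-\rho)I+\rho\,U^*U,\qquad U=[U_1\cdots U_K],\qquad U_k^*U_k=I. \tag{5}$$

Put $W_k=U_kU_k^*$. For a design with all $\rho_k$ equal, these can be taken to be the level-averaging operators. The residual operator of a boosting pass is

$$E(\lambda)=(I-\lambda W_K)\cdots(I-\lambda W_1).$$

**Lemma 2 (An eigenvector is a boosting pass).** *Let $Q$ be as in (5). Then $\rho$ is not an eigenvalue of $B(Q)$. A number $z\notin\{1,\rho\}$ is an eigenvalue of $B(Q)$ if and only if it is an eigenvalue of $E(\lambda(z))$, where*

$$\lambda(z)=\frac{\rho(z-1)}{z-\rho}.$$

*Proof.* Given $x$ and $z$, define

$$r_k=-z\sum_{l\le k}U_lx_l-\sum_{l>k}U_lx_l,\qquad k=0,\dots,K. \tag{6}$$

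Then $r_K=zr_0$ and $r_k=r_{k-1}-(z-1)U_kx_k$. Block $k$ of the eigenvalue equation $z(I+L)x=-L^*x$ reads $zx_k=\rho U_k^*(r_{k-1}+U_kx_k)$, that is,

$$(z-\rho)x_k=\rho\,U_k^*r_{k-1}. \tag{7}$$

Suppose that $x\ne0$ satisfies (7). If $z=\rho$, each increment $r_k-r_{k-1}$ is orthogonal to $r_{k-1}$. This gives $\rho^2\|r_0\|^2=\|r_0\|^2+(1-\rho)^2\|x\|^2$, which is impossible. So $z\ne\rho$, and (7) gives

$$r_k=(I-\lambda(z)W_k)\,r_{k-1}.$$

If $r_0$ were zero, all $r_k$ and hence all $x_k$ would vanish. Thus $r_0$ is an eigenvector of $E(\lambda(z))$ with eigenvalue $z$.

Conversely, run the boosting recursion from such an eigenvector $r_0$, and define $x$ by (7). Then $r_k=r_{k-1}-(z-1)U_kx_k$. Summing over $k$ and using $r_K=zr_0$ gives $r_0=-Ux$. Hence $x\ne0$ and (6) holds, so (7) is the eigenvalue equation for $B(Q)$. ∎

### 3.3 The spectrum of a boosting pass

For a probability vector $p=(p_0,\dots,p_{K-1})$, define unit vectors in $\mathbb C^K$ by

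$$u_k=\big(\sqrt{p_j}\,\omega^{jk}\big)_{j=0}^{K-1},\qquad\text{so that}\qquad \frac1K\sum_{k=1}^Ku_ku_k^*=\operatorname{diag}(p). \tag{8}$$

**Theorem 3 (Eigenvalues of a boosting pass).** *Let $\lambda\in\mathbb C\setminus\{0\}$ and $z\in\mathbb C\setminus\{0,1\}$. Let $\zeta_j=\zeta_0\omega^j$ be the $K$-th roots of $z$. If $z$ is an eigenvalue of $E(\lambda)$ for orthogonal projections $W_1,\dots,W_K$, then*

$$\sum_{j=0}^{K-1}\frac{p_j}{1-\zeta_j}=\frac1\lambda \tag{9}$$

*for a probability vector $p$ with $\max_jp_j\le\|K^{-1}\sum_kW_k\|$. Conversely, if (9) holds, then $z$ is an eigenvalue of $E(\lambda)$ for the projections $W_k=u_ku_k^*$.*

*Proof.* Let $r_0$ be an eigenvector. Put $f_k=W_kr_{k-1}$ and $r_k=r_{k-1}-\lambda f_k$. Pair these sequences with geometric multipliers:

$$\hat r_j=\sum_{k=1}^K\zeta_j^{-k}r_{k-1},\qquad \hat f_j=\sum_{k=1}^K\zeta_j^{-k}f_k.$$

One step of the recursion gives

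$$\zeta_j^{-k}r_k-\zeta_j^{-(k-1)}r_{k-1}=\zeta_j^{-k}\big[(1-\zeta_j)r_{k-1}-\lambda f_k\big].$$

Summed over $k$, the left side telescopes to $z^{-1}r_K-r_0=0$. Hence

$$(1-\zeta_j)\hat r_j=\lambda\hat f_j. \tag{10}$$

Since $W_k$ is an orthogonal projection, $f_k^*r_{k-1}=\|f_k\|^2$. Two applications of Parseval's identity give

$$\sum_j\hat f_j^*\hat r_j=K\sum_k|\zeta_0|^{-2k}\|f_k\|^2=\sum_j\|\hat f_j\|^2=:M.$$

Here $M>0$, because $r_K\ne r_0$. Substituting (10) on the left proves (9) with $p_j=\|\hat f_j\|^2/M$. The row operator $[W_1\cdots W_K]$ has squared norm $\|\sum_kW_k\|$ and maps $(\zeta_j^{-k}f_k)_k$ to $\hat f_j$. So $\|\hat f_j\|^2\le\|\sum_kW_k\|\,M/K$, which is the bound on $p_j$.

For the converse, let $r_k$ have coordinates $\lambda\sqrt{p_j}\,\zeta_j^{k+1}/(1-\zeta_j)$. Then $r_{k-1}-r_k=\lambda\zeta_0^ku_k$, while (9) gives $u_k^*r_{k-1}=\zeta_0^k$. Thus $r_k=(I-\lambda u_ku_k^*)r_{k-1}$, and $r_K=zr_0\ne0$. ∎

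## 4 The Worst-Case Rate

Fix $0<\rho<1$ and write

$$\phi(\zeta)=\frac{\zeta}{1-\zeta},\qquad \eta=\frac{1-\rho}{\rho},\qquad \mu(z)=1-\lambda(z)=\frac{(1-\rho)z}{z-\rho}.$$

Subtract $1$ from both sides of (9). By Lemma 2, every nonzero eigenvalue $z$ of $B(Q)$, for $Q$ as in (5), satisfies

$$\phi(\mu(z))=-\eta\,\phi(z)\in\operatorname{conv}\{\phi(\zeta):\zeta^K=z\}. \tag{11}$$

The matrix no longer appears. It remains to maximise $|z|$ subject to (11).

### 4.1 The equicorrelation matrix

Let $Q_{\rm eq}(\rho)=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$, of order $K$. It has the form (5) with every $U_k$ equal to the scalar $1$, so $E(\lambda)=(1-\lambda)^K$.

**Lemma 4 (Equicorrelation spectrum).** *The nonzero eigenvalues of $B(Q_{\rm eq}(\rho))$ are the solutions $z\notin\{0,1,\rho\}$ of $\mu(z)^K=z$. They are the $K$-th powers of the roots of $q$. Hence $\operatorname{rate}(Q_{\rm eq}(\rho))=R_K(\rho)$.*

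*Proof.* The first claim is Lemma 2. For the second, note that

$$(\mu-1)q(\mu)=\mu^K-(1-\rho)\mu^{K-1}-\rho.$$

If $\mu=\mu(z)$ and $\mu^K=z\notin\{0,1\}$, the right side vanishes and $\mu\ne1$. Conversely, let $q(\mu)=0$, so that $\mu\notin\{0,1\}$, and put $z=\mu^K$. Then $z-\rho=(1-\rho)\mu^{K-1}\ne0$, which gives $\mu(z)=\mu$. Finally $z\ne1$, since $\mu(1)=1$. ∎

**Proposition 5 (Size of $R_K$).** *For $K\ge2$ and $0<\rho<1$,*

$$R_K(\rho)\le\rho+(1-\rho)\max\{0,\cos(2\pi/K)\}.$$

*Moreover, $(1-R_K(\rho))/(1-\rho)\to1-\cos(2\pi/K)$ as $\rho\to1$.*

*Proof.* See Appendix A. ∎

### 4.2 The extremal theorem

**Theorem 6 (Equicorrelation is slowest).** *Let $0<\rho<1$, and let $Q\succeq(1-\rho)I$ be Hermitian with $K$ identity diagonal blocks of any sizes. Then*

$$\operatorname{rate}(Q)\le R_K(\rho),$$

*with equality for $Q=Q_{\rm eq}(\rho)$.*

The polygon in (11) is inscribed in a circle. We keep only two of the resulting constraints, one from the circle and one from a single edge. They push the argument of $z$ in opposite directions, which forces the extremal point to be a vertex. The edge constraint is handled by the next lemma.

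**Lemma 7 (Monotonicity).** *Let $K\ge3$ and $\delta=\pi/K$, and put*

$$n(\xi)=\xi+\xi^{-1}-2\cos\delta,\qquad H(\xi)=\frac{\xi^K\,n(\xi)}{1+\xi^K}.$$

*Then $H$ extends holomorphically to a neighbourhood of the sector $\{se^{i\psi}:0\le s\le1,\ 0\le\psi\le\delta\}$. On this sector $\operatorname{Re}H(se^{i\psi})$ is nonincreasing in $\psi$. Also $\operatorname{Re}H(e^{i\psi})=\cos\psi-\cos\delta$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 6.* Equality is Lemma 4. If $K=2$, then $\|Q_{12}\|\le\rho$, and the nonzero eigenvalues of $B(Q)$ are those of $Q_{12}^*Q_{12}$. So the rate is at most $\rho^2$. Assume from now on that $K\ge3$.

*Step 1: two constraints.* Condition (11) is invariant under complex conjugation. It therefore suffices to bound $|z|$ for solutions of (11) of the form

$$z=-\xi^K,\qquad \xi=se^{i\psi},\qquad 0<s<1,\quad 0\le\psi\le\delta.$$

The $K$-th roots of $z$ are then $\xi e^{i(2j+1)\delta}$.

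The Möbius map $\phi$ sends $\{|\zeta|\le s\}$ onto a closed disc, which is convex. So (11) implies $|\mu(z)|\le s$, or equivalently

$$C(s,\psi):=|\xi^K+\rho|-(1-\rho)s^{K-1}\ge0. \tag{12}$$

Next, every $\zeta=se^{i\alpha}$ satisfies

$$\cos\delta-\operatorname{Re}\big[\xi+\phi(\zeta)n(\xi)\big]=\frac{1-s^2}{|1-\zeta|^2}\big(\cos\delta-\cos(\alpha-\psi)\big). \tag{13}$$

To check this, write $\phi(\zeta)=(\zeta-s^2)/|1-\zeta|^2$, multiply through by $|1-\zeta|^2=1-2s\cos\alpha+s^2$, and use $2\cos\alpha\cos\psi=\cos(\alpha+\psi)+\cos(\alpha-\psi)$.

The right side of (13) is nonnegative at every $K$-th root of $z$. The left side is real-affine in $\phi(\zeta)$. Since $-\eta\phi(z)n(\xi)=\eta H(\xi)$, condition (11) implies

$$A(s,\psi):=\cos\delta-\operatorname{Re}\big[\xi+\eta H(\xi)\big]\ge0. \tag{14}$$

For fixed $s\in(0,1)$, Lemma 7 shows that $A$ is strictly increasing in $\psi$. The function $C$ is strictly decreasing in $\psi$, because $|\xi^K+\rho|^2=s^{2K}+\rho^2+2\rho s^K\cos K\psi$.

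Let $S\subset(0,1)\times[0,\delta]$ be the set where (12) and (14) hold. If $S$ is empty, $B(Q)$ has no nonzero eigenvalue and we are done.

*Step 2: $S$ stays away from $s=1$.* Suppose that $h=1-s\to0$ along a sequence in $S$. By Lemma 7, $A$ is Lipschitz on $[0,1]\times[0,\delta]$, and for some $c>0$,

$$A(1,\psi)=-(1+\eta)(\cos\psi-\cos\delta)\le-c(\delta-\psi).$$

Thus (14) forces $\delta-\psi=O(h)$. It follows that $|\xi^K+\rho|=s^K-\rho+O(h^2)$, and so

$$C(s,\psi)=-\big[K-(1-\rho)(K-1)\big]h+O(h^2).$$

This is eventually negative, contradicting (12). By continuity and compactness, $S$ therefore contains a point $(s_*,\psi_*)$ with maximal $s$. There is no $\psi$ at which $A(s_*,\psi)$ and $C(s_*,\psi)$ are both positive, since $s_*$ could then be increased.

*Step 3: the endpoints.* At $\psi=\delta$,

$$A(s,\delta)=\cos\delta\,\Big[1-s+\frac{\eta s^K}{1-s^K}\big(s+s^{-1}-2\big)\Big]>0. \tag{15}$$

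At $\psi=0$ we have $z<0$ and $\mu(z)>0$. If $C(s,0)=0$, then $\mu(z)=s$. Taking $\zeta=\mu(z)$ in (13) then shows that

$$C(s,0)=0\ \Longrightarrow\ A(s,0)<0. \tag{16}$$

*Step 4: both constraints are tight.* Suppose that $C(s_*,\psi_*)>0$. Then $A(s_*,\psi_*)=0$, so $\psi_*<\delta$ by (15). A small increase in $\psi$ makes both functions positive, contrary to Step 2. Hence $C(s_*,\psi_*)=0$, and (16) gives $\psi_*>0$. If $A(s_*,\psi_*)>0$, a small decrease in $\psi$ makes both functions positive. Hence $A(s_*,\psi_*)=0$ too.

Put $\xi_*=s_*e^{i\psi_*}$ and $z_*=-\xi_*^K$. Since $C=0$, we have $z_*\ne\rho$ and $|\mu(z_*)|=s_*$. Since $A=0$, identity (13) with $\zeta=\mu(z_*)$ gives $\mu(z_*)=\xi_*e^{\pm i\delta}$. Therefore $\mu(z_*)^K=z_*$. Lemma 4 now gives $s_*^K\le R_K(\rho)$, and every eigenvalue of $B(Q)$ has modulus at most $s_*^K$. ∎

### 4.3 Comparison with earlier bounds

Write $\varepsilon=\lambda_{\min}(Q)$. For scalar blocks, Sun and Ye (2021, Proposition 3.1) give $\operatorname{rate}(Q)\le(1-\varepsilon/K^2)^{1/2}$. This guarantees a gap $1-\operatorname{rate}(Q)$ of about $\varepsilon/(2K^2)$, while their example has a gap of about $2\pi^2\varepsilon/K^2$.

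Theorem 6 shows that the smallest possible gap is exactly $1-R_K(1-\varepsilon)$. For $K\ge4$, Proposition 5 turns this into

$$1-\operatorname{rate}(Q)\ge2\sin^2(\pi/K)\,\lambda_{\min}(Q),$$

and the constant cannot be improved. Our bound concerns the asymptotic rate. The Sun–Ye upper bound also controls each individual sweep.

## 5 Boundary Results

We return to model (1) and determine where the PRZ formula holds.

### 5.1 The threshold at four factors

**Theorem 8 (Resolution of the PRZ conjecture).** *Consider designs with balanced levels, and any fixed update order.*

1. *Given $K$ and $\rho$, the largest possible rate is $R_K(\rho)$ for the collapsed sampler and $\max\{\rho,R_K(\rho)\}$ for the plain sampler.*
2. *If $K\le4$, then $T=T_0$ for every design and all precisions.*
3. *If $K\ge5$, then*
$$T_0\le T\le\frac{T_0}{1-\cos(2\pi/K)}.$$
*The upper constant is best possible, even among designs with two levels per factor and no empty cell. In particular, the conjecture is false for every $K\ge5$.*

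*Proof.* Label the factors in update order. Since $Q_{\rm des}\succeq(1-\rho)I$, Lemma 1 and Theorem 6 give the upper bounds in part 1.

To attain them, take all $\rho_k=\rho$ and any design whose observations split into two nonempty groups with no level in common. The centred indicator of one group is fixed by every $W_k$, so $(1-\lambda)^K$ is an eigenvalue of $E(\lambda)$. Lemmas 2 and 4 give $\operatorname{rate}(Q_{\rm des})\ge R_K(\rho)$.

For $K\le4$, Proposition 5 gives $R_K(\rho)\le\rho$, so the plain sampler has rate exactly $\rho$. For $K\ge5$ it gives $1-R_K(\rho)\ge(1-\rho)(1-\cos(2\pi/K))$. This proves the inequalities in part 3.

For sharpness, give each factor two levels and observe each of the $2^K$ cells once. Add $m$ observations to each of the cells $(1,\dots,1)$ and $(2,\dots,2)$. The levels are balanced. Each $U_k$ is a column with entries $\pm N^{-1/2}$, and $U_k^*U_l=c_m:=2m/(2^K+2m)$ for $k\ne l$. Choose the precisions so that all $\rho_k=\rho$. Then $Q_{\rm des}=Q_{\rm eq}(c_m\rho)$, and

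$$\frac T{T_0}\ge\frac{1-\rho}{1-R_K(c_m\rho)}.$$

Let $m\to\infty$ and then $\rho\to1$. By Proposition 5, the right side tends to $1/(1-\cos(2\pi/K))>1$. ∎

Appendix D gives a five-factor counterexample with all precisions equal to one.

### 5.2 Unbalanced designs

The bound for the collapsed sampler does not need balance.

**Corollary 9 (Arbitrary designs).** *Let $n_{ki}$ be the number of observations in level $i$ of factor $k$, and put*

$$\rho=\max_{k,i}\frac{n_{ki}\tau_0}{n_{ki}\tau_0+\tau_k}.$$

*On every design, the collapsed sampler has rate at most $R_K(\rho)$.*

*Proof.* Let $Z=[Z_1\cdots Z_K]$ be the matrix of level indicators. After $a^{(0)}$ is integrated out, the posterior precision is

$$P=\tau_0Z^T(I-N^{-1}\mathbf 1\mathbf 1^T)Z+\operatorname{diag}(\tau_kI).$$

Its diagonal blocks satisfy $D_k\preceq\tau_0Z_k^TZ_k+\tau_kI\preceq(1-\rho)^{-1}\tau_kI$. Hence $P\succeq\operatorname{diag}(\tau_kI)\succeq(1-\rho)D$, and Theorem 6 applies. ∎

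### 5.3 Connectivity and the collapsed sampler

Consider the random walk on observations that picks a factor uniformly and moves to a uniform observation in the same level. For balanced levels its second eigenvalue is

$$\kappa=\Big\|\frac1K\sum_kW_k\Big\|\in[1/K,1].$$

For $K=2$ we have $\rho_{\rm aux}=(2\kappa-1)^2$.

For a probability vector $p$, let $Q_p=(1-\rho)I+\rho\,(u_k^*u_l)_{k,l}$, with $u_k$ as in (8). This is a circulant matrix of order $K$. Define

$$R_K(\rho,\kappa_0)=\max\{\operatorname{rate}(Q_p):\max_jp_j\le\kappa_0\}.$$

By Lemma 2 and Theorem 3, this is the largest modulus of a nonzero solution of the scalar equation $\sum_jp_j\phi(\zeta_j)=-\eta\phi(z)$ with $\max_jp_j\le\kappa_0$. It is zero if there is no such solution.

**Theorem 10 (Rate given connectivity).** *Fix $\kappa_0\in[1/K,1]$. Consider the collapsed sampler on designs with balanced levels and $\kappa\le\kappa_0$.*

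1. *If all $\rho_k=\rho$, the supremum of its rate over these designs is $R_K(\rho,\kappa_0)$.*
2. *For arbitrary $\rho_k$, its rate is at most $R_K(b\rho)$, where $b=\min\{1,(K-1)(K\kappa_0-1)\}$.*
3. *Its relaxation time is bounded uniformly over these designs and all precisions if and only if $\kappa_0<1/(K-1)$.*

*Proof.* Let all $\rho_k=\rho$, and let $z\ne0$ be an eigenvalue of $B(Q_{\rm des})$. Lemma 2 and Theorem 3 give (9) with $\max_jp_j\le\kappa_0$. Their converses show that $z$ is an eigenvalue of $B(Q_p)$. This proves the upper bound in part 1. Appendix C constructs designs that approach it.

For part 2 we use the averaging argument behind Hoffman's (1970) eigenvalue bound. For any $x$,

$$\sum_{j=0}^{K-1}\Big\|\sum_k\omega^{jk}U_kx_k\Big\|^2=K\|x\|^2.$$

Each term is at most $K\kappa_0\|x\|^2$, so the term $j=0$ is at least $(1-b)\|x\|^2$. Applying this to $(\sqrt{\rho_k}x_k)_k$ in (4) gives $Q_{\rm des}\succeq(1-b\rho)I$. If $b>0$, Theorem 6 applies. If $b=0$, then $Q_{\rm des}=I$ and the rate is $0=R_K(0)$.

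If $\kappa_0<1/(K-1)$, then $b<1$, and part 2 with Proposition 5 gives a uniform bound. Otherwise $p=(0,\frac1{K-1},\dots,\frac1{K-1})$ is admissible. At $\rho=1$ the matrix $Q_p$ is singular, and $B(Q_p)$ fixes its null vector. By continuity of eigenvalues, $\operatorname{rate}(Q_p)\to1$ as $\rho\to1$. Part 1 then rules out a uniform bound. ∎

For $K=2$, $\rho_1=\rho_2$ and $\kappa_0=\kappa$, the bound in part 2 is $\rho^2\rho_{\rm aux}$, the exact PRZ rate. For $K\ge3$, Theorem 10 answers their question about the collapsed sampler in the worst-case sense. It does not give a closed form for each individual design.

### 5.4 Summary

| Factors | PRZ formula always valid? | Supremum of $T/T_0$ | Worst collapsed rate |
|---|---|---|---|
| $2$ | Yes (PRZ) | $1$ | $\rho^2$ |
| $3$ | Yes | $1$ | $\rho^{3/2}$ |
| $4$ | Yes | $1$ | $R_4(\rho)$ |
| $5$ | No | $1.447\ldots$ | $R_5(\rho)$ |
| $6$ | No | $2$ | $R_6(\rho)$ |
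| $K\to\infty$ | No | $\sim K^2/(2\pi^2)$ | $R_K(\rho)$ |

## 6 Conclusion

Reading a Gauss–Seidel eigenvector as a fixed-structure boosting pass reduces an eigenvalue problem of arbitrary size to a convexity condition on $K$ complex numbers. This identifies the equicorrelation matrix as the exact worst case for block Gauss–Seidel, and hence for fixed-order Gaussian Gibbs sampling. For crossed random effects with balanced levels, the conjectured relaxation time is correct precisely when there are at most four factors.

The results concern asymptotic rates with known precisions. Finite-time bounds, unknown precisions and the exact worst case for a prescribed unequal vector $(\rho_1,\dots,\rho_K)$ are not treated here.

## References

Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Annals of Statistics* 24, 122–140.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *JASA* 98, 324–339.

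Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Annals of Statistics* 17, 453–510.

Ceriani, P. M., Pandolfi, A. and Zanella, G. (2024). Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. arXiv:2410.08939.

Gao, K. and Owen, A. (2017). Efficient moment calculations for variance components in large unbalanced crossed random effects models. *Electronic Journal of Statistics* 11. arXiv:1602.00346.

Geertsema, P. and Lu, H. (2023, revised 2026). AXIL: Exact instance attribution for gradient boosting. arXiv:2301.01864.

Ghosh, S., Hastie, T. and Owen, A. (2022). Backfitting for large scale crossed random effects regressions. *Annals of Statistics* 50, 560–583.

Hoffman, A. J. (1970). On eigenvalues and colorings of graphs. In *Graph Theory and its Applications*. Academic Press.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

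Lee, C.-P. and Wright, S. J. (2019). Random permutations fix a worst case for cyclic coordinate descent. *IMA Journal of Numerical Analysis* 39, 1246–1275.

Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. *Computing* 52, 245–255.

Pandolfi, A., Papaspiliopoulos, O. and Zanella, G. (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.

Papaspiliopoulos, O., Roberts, G. O. and Zanella, G. (2020). Scalable inference for crossed random effects models. *Biometrika* 107, 25–40. Statement numbers follow arXiv:1803.09460, where the relaxation time is called the mixing time.

Papaspiliopoulos, O., Stumpf-Fétizon, T. and Zanella, G. (2023). Scalable Bayesian computation for crossed and nested hierarchical models. *Electronic Journal of Statistics* 17. arXiv:2103.10875.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *JRSS B* 59, 291–317.

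Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming* 185, 487–520. arXiv:1604.07130.

Swartworth, W., Needell, D., Ward, R., Kong, M. and Jeong, H. (2023). Nearly optimal bounds for cyclic forgetting. *NeurIPS* 36.

Xu, J. (2025). Numerical ranges of Bargmann invariants. arXiv:2506.13266.

Xu, J. and Zikatanov, L. (2002). The method of alternating projections and the method of subspace corrections in Hilbert space. *Journal of the AMS* 15, 573–597.

Young, D. M. (1971). *Iterative Solution of Large Linear Systems*. Academic Press.

## Appendix A. Proof of Proposition 5

Let $q(\mu)=0$, and put $z=\mu^K$ and $\nu=\mu^{K-1}$. By Lemma 4 and its proof, $0<|\nu|<1$ and

$$z=\rho+(1-\rho)\nu. \tag{17}$$

*Real case.* If $\nu$ is real, so are $z$ and $\mu=z/\nu$. The coefficients of $q$ are positive, so $\mu<0$. Thus $z$ and $\nu$ have opposite signs, and (17) forces $\nu<0<z<\rho$.

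*Complex case.* After conjugation, assume that $\varphi=\arg\nu\in(0,\pi)$. By (17), $\theta=\arg z\in(0,\varphi)$. Since $\nu^K=z^{K-1}$, the positive number $K\varphi-(K-1)\theta$ is a multiple of $2\pi$. With $a=2\pi/K$ and $x=\theta/2\in(0,\pi/2)$, this gives

$$\pi>\varphi-x\ge a+x-ax/\pi. \tag{18}$$

Multiplying (17) by $e^{-ix}$ and taking real parts gives

$$(|z|-\rho)\cos x=(1-\rho)|\nu|\cos(\varphi-x). \tag{19}$$

If $K\le4$, then $\pi/2\le a\le\pi$, so (18) gives $\varphi-x\ge\pi/2$. By (19), $|z|\le\rho$.

If $K\ge5$, then $a+x\le\pi$, and

$$(a+x-ax/\pi)^2\ge a^2+x^2+2ax\big(1-(a+x)/\pi\big)\ge a^2+x^2.$$

The function $u\mapsto\cos\sqrt u$ is convex on $[0,\pi^2]$, since $\sin t/t$ decreases on $(0,\pi]$. Also $a^2+x^2$ is the midpoint of $(a+x)^2$ and $(a-x)^2$. Therefore

$$\cos(\varphi-x)\le\cos\sqrt{a^2+x^2}\le\tfrac12\big[\cos(a+x)+\cos(a-x)\big]=\cos a\cos x.$$

Now (19) gives $|z|\le\rho+(1-\rho)\cos a$.

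*The limit.* As $\rho\to1$, the roots of $q$ tend to $\omega^j$ for $1\le j\le K-1$. The corresponding $\nu$ tends to $\omega^{-j}$. By (17),

$$|z|=1-(1-\rho)\big(1-\cos(2\pi j/K)\big)+o(1-\rho).$$

Maximising over $j$ completes the proof. ∎

## Appendix B. Proof of Lemma 7

We have

$$H(\xi)=\frac{\xi^{K-1}(\xi-e^{i\delta})(\xi-e^{-i\delta})}{1+\xi^K}.$$

The only zero of the denominator in the closed sector is the simple zero $e^{i\delta}$, which cancels. This gives the extension.

When $|\xi|=1$, $n(\xi)=2(\cos\psi-\cos\delta)$ is real and $\operatorname{Re}[\xi^K/(1+\xi^K)]=1/2$. Hence $\operatorname{Re}H(e^{i\psi})=\cos\psi-\cos\delta$, including at $\psi=\delta$ by continuity.

The function $v=\operatorname{Im}(\xi H'(\xi))=-\partial_\psi\operatorname{Re}H$ is harmonic near the sector. By the minimum principle, it suffices to show that $v\ge0$ on the boundary.

On the ray $\psi=0$ we have $v=0$. On the arc $s=1$ we have $v=\sin\psi\ge0$. On the ray $\psi=\delta$ with $0<s<1$, put $t=s^K$, so that $\xi^K=-t$. From

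$$\xi H'(\xi)=\frac{K\xi^K}{(1+\xi^K)^2}\,n(\xi)+\frac{\xi^K}{1+\xi^K}\,(\xi-\xi^{-1})$$

we obtain

$$v=\frac{t\sin\delta}{s(1-t)^2}\Big[K(1-s^2)-(1-s^K)(1+s^2)\Big].$$

The bracket is nonnegative because $1-s^K\le K(1-s)$ and $1+s^2\le1+s$. ∎

## Appendix C. Attainment in Theorem 10

If $\kappa_0=1/K$, then $p$ is uniform and $Q_p=I$, and a complete factorial design attains the rate $0$. Let $\kappa_0>1/K$. Mixing $p$ slightly with the uniform vector changes $\operatorname{rate}(Q_p)$ arbitrarily little, so we may assume that $0<p_j<\kappa_0$ for all $j$. By (8) the $u_k$ are then linearly independent, so $|u_k^*u_l|<1$ for $k\ne l$.

*A Gaussian design.* Let $g$ be a standard complex Gaussian vector in $\mathbb C^K\cong\mathbb R^{2K}$, and put $X_k=u_k^*g$. Let $\Pi_k$ be conditional expectation given $X_k$, acting on the space $L_0^2$ of centred complex square-integrable functions of $g$.

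We use the Wiener chaos decomposition (Janson, 1997, Chapter 4), following its use for Gibbs samplers by Amit (1996). The space $L_0^2$ is the orthogonal sum, over $d\ge1$, of the complexified $d$-th symmetric tensor powers of $\mathbb R^{2K}$. On the $d$-th summand, $\Pi_k$ acts as $P_k^{\otimes d}$, where $P_k$ is $u_ku_k^*$ viewed as a real projection.

Since $P_k^{\otimes d}\preceq P_k\otimes I$, equation (8) gives

$$\Big\|\frac1K\sum_k\Pi_k\Big\|\le\max_jp_j<\kappa_0.$$

For $k\ne l$, the operator $\Pi_k\Pi_l$ has norm at most $|u_k^*u_l|^d$ on the $d$-th summand. The summands are finite-dimensional, so $\Pi_k\Pi_l$ is compact.

Let $L$ be the strictly lower triangular operator on $(L_0^2)^K$ with entries $\rho\Pi_k\Pi_l$. Then $B=-(I+L)^{-1}L^*$ is compact. Since $\Pi_k\bar X_l=(u_k^*u_l)\bar X_k$, the subspace $\bigoplus_k\mathbb C\bar X_k$ is invariant under $B$, and $B$ acts on it as $B(Q_p)$.

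*Finitely many levels.* Partition $\mathbb C$ into $4^m$ rectangles of equal Gaussian measure, using dyadic quantiles of the real and imaginary parts. Let $\Pi_k^{(m)}$ be conditional expectation given the rectangle that contains $X_k$. Then $\Pi_k^{(m)}\preceq\Pi_k$, so the connectivity bound persists. By martingale convergence, $\Pi_k^{(m)}\to\Pi_k$ strongly.

For $k\ne l$, compactness gives

$$\Pi_k^{(m)}\Pi_l^{(m)}=\Pi_k^{(m)}(\Pi_k\Pi_l)\Pi_l^{(m)}\longrightarrow\Pi_k\Pi_l$$

in norm. The corresponding sweep operators $B^{(m)}$ thus converge to $B$ in norm. Nonzero eigenvalues of a compact operator are isolated, and isolated eigenvalues persist under small norm perturbations. So the lower limit of the spectral radii of $B^{(m)}$ is at least $\operatorname{rate}(Q_p)$.

*Finitely many observations.* For fixed $m$, the joint law of the $K$ rectangle labels is a finite probability array with uniform one-dimensional margins. The spectral radius of $B^{(m)}$ and the connectivity are continuous functions of the Gram matrix of orthonormal contrasts, and that matrix depends linearly on the array.

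Arrays with these margins form a rational polytope, in which rational points are dense. Clearing denominators in a nearby rational array gives a design with balanced levels and $\kappa<\kappa_0$. Choose the precisions so that all $\rho_k=\rho$. The rate of this design can be made arbitrarily close to the spectral radius of $B^{(m)}$. ∎

## Appendix D. Worked example ($K=5$, $\rho=9/10$)

*Setup.* Take the 81 points of the affine plane over $\mathbb F_9$, and use five of its parallel classes of lines as factors. Take two copies of this design with no levels shared between them. Then $N=162$, each $I_k=18$, and every level contains nine observations. With all precisions equal to one, $\rho_k=9/10$ and the conjectured relaxation time is $T_0=10$.

*The rate.* By the proof of Theorem 8, $\operatorname{rate}(Q_{\rm des})=R_5(0.9)$. Here

$$q(\mu)=\mu^4+0.9(\mu^3+\mu^2+\mu+1).$$

At $w=0.323+0.930i$,

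$$q(w)\approx-0.00023+0.00188i,\qquad q'(w)\approx-3.790+1.243i.$$

In particular $|q(w)|<0.002$ and $|q'(w)|>3.9$. Since $q'(w)/q(w)$ is the sum of $1/(w-\mu)$ over the four roots, some root lies within $4|q(w)/q'(w)|<0.0021$ of $w$. As $|w|>0.9844$, that root has modulus above $0.982$. Hence

$$R_5(0.9)>0.982^5>0.91,\qquad T>11>T_0.$$

One Newton step gives the approximate values $R_5(0.9)\approx0.926$ and $T\approx13.6$. If any one of the five factors is removed from the model, Theorem 8 gives $T=10$ exactly.
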